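\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Real}{\mathbb R}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\textsc{\large R\'{e}nyi entropy of maxima under a monotone density:\\ rates of convergence and their converse}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.4in}

\noindent {\bf Abstract:}
Consider iid random variables with an eventually monotone density, attracted to any max stable law. Fix an order $0<\beta<\infty$ for which the limit law and some partial maximum have finite R\'{e}nyi entropy. We prove that the entropy of the normalized maximum inherits every uniform rate of convergence of its distribution function, provided that the rate obeys bounds of Potter type. For the standard norming constants the converse holds when the index of the rate is below an explicit threshold, and it fails at the threshold. In the Gumbel domain with $\beta\geq1$ the threshold is $2$. We also find the leading term of the entropy error under a second order condition, and we answer a question of Johnson on the rate $1/n$ for the Shannon entropy. The upper bounds strengthen those of Saeb (2014a).

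\vspace{0.2in} \noindent {\bf Keywords:} Rate of convergence, R\'{e}nyi entropy, Max stable laws, Slow variation with remainder, Mercerian theorem.

\vspace{0.2in} \noindent {\bf MSC 2020 classification:} 60G70, 94A17, 26A12

\section{Introduction}
For a probability density $f$ and $0<\beta<\infty$, the entropy of order $\beta$ of R\'{e}nyi (1961) is
\[
H_\beta(f)=\frac{1}{1-\beta}\log\int_\Real f^\beta\quad(\beta\neq1),\qquad H_1(f)=-\int_\Real f\log f .
\]
The case $\beta=1$ is the Shannon entropy.

For normalized sums, the use of entropy in limit theorems began with Linnik (1959), and Barron (1986) proved convergence of the Shannon entropy. Rates are due to Artstein et al.\ (2004) and Johnson and Barron (2004). R\'{e}nyi entropies of sums are treated by Cui and Ding (2010) and Bobkov and Marsiglietti (2018).

Let $M_n$ be the maximum of $n$ independent random variables with distribution function (df) $F$, density $f$ and right endpoint $x^*\le\infty$. Up to location and scale, the max stable laws are
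\[
G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0 .
\]
The type is Fr\'{e}chet for $\gamma>0$ and Weibull for $\gamma<0$. For $\gamma=0$ we get the Gumbel law $\Lambda(x)=\exp(-e^{-x})$, with density $\lambda$. We write $F\in\D(G_\gamma)$ if there are norming constants $a_n>0$, $b_n\in\Real$ with $F^n(a_nx+b_n)\to G_\gamma(x)$. Let $g_n$ be the density of $(M_n-b_n)/a_n$ and $g$ that of $G_\gamma$. We compare the two errors
\[
d_n=\sup_{x\in\Real}\abs{F^n(a_nx+b_n)-G_\gamma(x)},\qquad \Delta_n=H_\beta(g_n)-H_\beta(g).
\]

The first error is well understood; see Smith (1982), Resnick (1987, Section 2.4), Falk and Marohn (1993) and de Haan and Resnick (1996). For convergence of $g_n$ and its rate see de Haan and Resnick (1982) and Omey (1988). Sufficient conditions for $\Delta_n\to0$ are given by Ravi and Saeb (2014), Saeb (2014b) and Johnson (2020). Johnson also finds $\Delta_n\sim-1/(2n)$ for the exponential law with $\beta=1$, and asks in his Remark 3.7 when the rate $O(1/n)$ holds.

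The closest earlier work, and the only general rate for $\Delta_n$ known to us, is Saeb (2014a). He takes $\beta>1$, $\gamma\ge0$ and a bounded, eventually decreasing density, and assumes a von Mises condition whose remainder $h$ satisfies certain growth restrictions. His bound is
\begin{equation}\label{saeb}
\Delta_n=O(h_n)+O(ne^{-\sqrt n}),
\end{equation}
where $h_n$ is a nonincreasing majorant of $|h|$ evaluated at the upper $1/n$ quantile. The function $h$ involves $f$, and in the Gumbel domain also $f'$, so $h_n$ can be much larger than $d_n$.

Our aim is to replace $h_n$ by $d_n$, to admit every $\gamma$ and every finite order for which the problem makes sense, and to prove a converse. Throughout the article we assume the following.
\begin{itemize}
\item[(A)] $F\in\D(G_\gamma)$, and for some real $\nu$ the function $f/(1-F)^\nu$ is positive and monotone in a left neighbourhood of $x^*$.
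\item[(B)] $\kappa:=\beta+\gamma(\beta-1)>0$, and $M_{n_0}$ has finite entropy of order $\beta$ for some $n_0$.
\end{itemize}
Condition (A) covers monotone densities ($\nu=0$) and monotone hazard rates ($\nu=1$). The inequality $\kappa>0$ says exactly that $H_\beta(g)$ is finite, so (B) cannot be avoided.

By a \emph{rate of index at most $\rho$}, where $0\le\rho<\infty$, we mean a positive measurable function $r$ on $[1,\infty)$ which tends to $0$ and satisfies, for every $\epsilon>0$,
\begin{equation}\label{rate}
r(tx)\le C_\epsilon\max(x^{\epsilon},x^{-\rho-\epsilon})\,r(t),\qquad t\ge1,\ tx\ge1 .
\end{equation}
A \emph{rate} is such a function for some $\rho$. The functions $t^{-\rho}(1+\log t)^b$ that tend to $0$ are examples. The \emph{standard norming constants} are defined for large $n$ by
\begin{equation}\label{standard}
-\log F(b_n)=\frac1n,\qquad
a_n=\begin{cases}\gamma b_n,&\gamma>0,\\ n\int_{b_n}^{x^*}(-\log F(x))\,dx,&\gamma=0,\\ -\gamma(x^*-b_n),&\gamma<0.\end{cases}
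\end{equation}
Put $\tau=-1/\gamma$ if $\gamma\neq0$ and $\tau=1$ if $\gamma=0$. The function
\begin{equation}\label{chi}
\chi(z)=\frac1z\left(1-(1+\tau z)\frac{\Gamma(\kappa+z)}{\beta^z\,\Gamma(\kappa)}\right)
\end{equation}
is analytic for $\re z>-\kappa$, with $\chi(0)=\log\beta-\psi(\kappa)-\tau$, where $\psi=\Gamma'/\Gamma$. Define the threshold
\[
\rho^*=\min\big(\{2\}\cup\{\re z:\ \chi(z)=0,\ \re z\ge0\}\big).
\]
The minimum exists, since by Theorem \ref{A_gamma} each strip $\sigma_1\le\re z\le\sigma_2$ with $\sigma_1>-\kappa$ contains only finitely many zeros of $\chi$.

Under (A) and (B) we prove the following.
\begin{itemize}
\item For any norming constants and any rate, $d_n=O(r(n))$ implies $\Delta_n=O(r(n))$. If $\beta>1$ and $\gamma>-1$, then even $|\Delta_n|\le C(d_n+\theta^n)$ for large $n$, with $\theta<1$ (Theorem \ref{direct}).
\item For the standard constants and rates of index at most $\rho<\rho^*$,
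\[
\Delta_n=O(r(n))\iff d_n=O(r(n))
\]
(Theorem \ref{converse}). This fails at $\rho=\rho^*$ for every admissible pair $(\gamma,\beta)$ (Theorem \ref{sharp}).
\item If $\gamma=0$ and $\beta\ge1$, then $\rho^*=2$. For each $\beta$, the threshold is positive for all but countably many admissible $\gamma$ (Theorems \ref{gumbel} and \ref{generic}).
\end{itemize}
Remark \ref{gain} gives an example in which $h_n$ is of order $1/\log n$ while our bound is $o(n^{-2})$.

Section 2 translates bounds on $d_n$ into bounds on the quantile function. Section 3 contains the results above, the leading term of $\Delta_n$ (Theorem \ref{exact}) and the answer to Johnson's question (Theorem \ref{johnson}). The converse is a Mercerian theorem. The idea of inverting a convolution away from the zeros of its transform is classical; see Drasin and Shea (1976) and Bingham et al.\ (1987, Chapter 5). What has to be added here is control of the nonlinear dependence of entropy on the density. The known facts that we use are collected in Appendix \ref{app}.

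\section{Rates of convergence for the distribution function}
\subsection{The quantile function}
Constants $C$, $C_\epsilon$ and $\theta\in(0,1)$ may change from line to line. They may depend on $F$, $\beta$, the rate and the norming sequences, but not on $n$ or on the variables $y,u$. A bound containing $C_\epsilon$ holds for every $\epsilon>0$. Write
\[
Q_p(u)=(e^{pu}-1)/p,\qquad Q_0(u)=u,\qquad u^-=\max(-u,0).
\]
Note that $G_\gamma(Q_\gamma(u))=\Lambda(u)$. For a rate $r$ put $R(y)=r(\max(e^y,1))$. Then (\ref{rate}) gives
\begin{equation}\label{R}
R(y+u)\le C_\epsilon e^{\epsilon|u|+\rho u^-}R(y),\qquad y,u\in\Real .
\end{equation}
In particular $n^{-\rho-\epsilon}=O(r(n))$, and $R$ is bounded away from $0$ on every left half-line.

For large $y$ define $v(y)$ by $F(v(y))=\Lambda(y)$. By (A), $v$ is locally Lipschitz, and we use the version $v'=\lambda/f(v)$ of its derivative. Let $a(y)$ be $\gamma v(y)$, $e^y\int_{v(y)}^{x^*}(-\log F)$ or $-\gamma(x^*-v(y))$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$. The standard constants are then $a(\log n)$ and $v(\log n)$. Since $-\log F\sim1-F$ at $x^*$, Theorem \ref{A_mda} gives
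\begin{equation}\label{mda}
\frac{v(y+u)-v(y)}{a(y)}\to Q_\gamma(u),\qquad y\to\infty .
\end{equation}
Set
\[
\ell(y)=\log v'(y)-\gamma y,\qquad m(y)=\log a(y)-\gamma y .
\]
We have $a'=\gamma v'$ if $\gamma\ne0$ and $a'=a-v'$ if $\gamma=0$. In all cases, therefore,
\begin{equation}\label{lm}
e^{\ell-m}=v'/a=1-\tau m' .
\end{equation}

Call a function \emph{one-sided Lipschitz} if its difference quotients are bounded above or bounded below. Equivalently, it is the sum of a monotone and a Lipschitz function. The first assertion below is the usual monotone density argument.

\begin{lem}\label{reg}
As $y\to\infty$, $m'(y)\to0$ and $\ell(y)-m(y)\to0$. On some half-line $[y_0,\infty)$ the functions $\ell$ and $m'$ are one-sided Lipschitz, and their variations over intervals of length $1$ are uniformly bounded.
\end{lem}
\begin{proof}
The logarithm of $f/(1-F)^\nu$ at $v(y)$ equals $\log\lambda(y)-\nu\log(1-\Lambda(y))-\log v'(y)$. The first two terms are Lipschitz near $\infty$, so $\log v'$ and $\ell$ are one-sided Lipschitz. If the difference quotients of $\log v'$ are at least $-C$, then for $u>0$
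\[
e^{-Cu}\,\frac{v(y)-v(y-u)}{u}\le v'(y)\le e^{Cu}\,\frac{v(y+u)-v(y)}{u}.
\]
If they are at most $C$, the same holds with the two fractions interchanged. Divide by $a(y)$, let $y\to\infty$ using (\ref{mda}), and then let $u\downarrow0$. This gives $v'/a\to1$, and the two limits follow from (\ref{lm}).

Near $\infty$, then, $m$ is Lipschitz, and $\ell-m$ is bounded and one-sided Lipschitz. Hence $m'=(1-e^{\ell-m})/\tau$ is also bounded and one-sided Lipschitz. A function with these two properties has uniformly bounded variation over unit intervals.
\end{proof}

Fix a large $y_0\geq1$ and redefine $\ell=m=m(y_0)$ on $(-\infty,y_0)$. On the whole line we now have $e^{\ell-m}=1-\tau m'$, the functions $m'$ and $\ell-m$ are bounded, and the bound on the variations persists. Put
\[
\delta_y(u)=m(y+u)-m(y).
\]
Since $m'$ is bounded and tends to $0$ at both ends of the line,
\begin{equation}\label{growth}
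|\delta_y(u)|+|\ell(y+u)-m(y)|\le C_\epsilon+\epsilon|u|,\qquad y,u\in\Real .
\end{equation}

The following elementary inequality of Landau--Kolmogorov type will bound the quadratic part of the entropy by a first power of the error.

\begin{lem}\label{interp}
If $\phi$ has bounded variation on $[0,1]$, then
\[
\int_0^1\phi^2\le\big(\sup|\phi|+\operatorname{Var}\phi\big)\sup_{0\le u\le1}\abs{\int_0^u\phi}.
\]
\end{lem}
\begin{proof}
With $P(u)=\int_0^u\phi$ we have $\int_0^1\phi^2=\phi(1)P(1)-\int_0^1P\,d\phi$.
\end{proof}

\subsection{Arbitrary norming constants}
Put $c_n=\log a_n-\gamma\log n$. By Theorem \ref{A_mda},
\begin{equation}\label{types}
c_n-m(\log n)\to0 .
\end{equation}

\begin{lem}\label{local}
Fix $p\in\Real$. For large $n$ and $n\le n'\le2n$,
\[
\sup_{0\le u\le1}\abs{\int_0^uQ_p\big(\ell(\log n+s)-c_n\big)ds}\le Cd_n,\qquad |c_n-c_{n'}|\le C(d_n+d_{n'}).
\]
\end{lem}
\begin{proof}
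Let $y=\log n$ and $\phi_n(s)=e^{\ell(y+s)-c_n}-1$. By Lemma \ref{reg} and (\ref{types}), $\phi_n\to0$ uniformly on $[0,1]$, with uniformly bounded variation. We have $F^n(v(y+u))=\Lambda(u)$, and $G_\gamma^{-1}$ is smooth on $(0,1)$. Hence, uniformly for $0\le u\le1$,
\[
(v(y+u)-b_n)/a_n=Q_\gamma(u)+O(d_n).
\]
Subtracting the value at $u=0$ gives $\int_0^ue^{\gamma s}\phi_n(s)ds=O(d_n)$. Integration by parts turns this into $\int_0^u\phi_n=O(d_n)$, and Lemma \ref{interp} gives $\int_0^1\phi_n^2=O(d_n)$. The first claim follows, because $Q_p(\log(1+\phi_n))=\phi_n+O(\phi_n^2)$.

By the first claim with $p=0$, the integrals of $\ell-c_n$ and $\ell-c_{n'}$ over $[\log n',\log n+1]$ are $O(d_n)$ and $O(d_{n'})$. This interval has length at least $1-\log2$, which gives the second claim.
\end{proof}

\subsection{Standard norming constants}
Consider the following condition of slow variation with remainder:
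\begin{equation}\label{SR}
\sup_{0\le u\le1}|\delta_y(u)|=O(R(y)),\qquad y\to\infty .
\end{equation}
Summing over unit intervals and using (\ref{R}), we see that it implies
\begin{equation}\label{SRglobal}
|\delta_y(u)|\le C_\epsilon e^{\epsilon|u|+\rho u^-}R(y),\qquad y,u\in\Real .
\end{equation}
Results of the next kind go back to Smith (1982). We prove the version that we need.

\begin{lem}\label{smith}
For the standard constants and any rate $r$, we have $d_n=O(r(n))$ if and only if (\ref{SR}) holds.
\end{lem}
\begin{proof}
Let $y=\log n$ and $x(u)=(v(y+u)-v(y))/a(y)$ for $u\ge y_0-y$. Integrating $v'=a'/\gamma$ or $v'=a-a'$ gives $x(u)=Q_\gamma(u+\zeta(u))$, where
\[
\zeta(u)=\frac{\delta_y(u)}{\gamma}\quad(\gamma\ne0),\qquad
\zeta(u)=\int_0^u(e^{\delta_y(s)}-1)ds-(e^{\delta_y(u)}-1)\quad(\gamma=0).
\]
Therefore
\begin{equation}\label{diff}
F^n(a_nx(u)+b_n)-G_\gamma(x(u))=\Lambda(u)-\Lambda(u+\zeta(u)).
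\end{equation}
If $d_n=O(r(n))$, then $\zeta=O(r(n))$ on $[0,1]$. So $\delta_y=O(r(n))$ on $[0,1]$, by Gronwall's inequality when $\gamma=0$. Every unit interval far enough to the right is covered by two overlapping intervals of the form $[\log n,\log n+1]$, and (\ref{SR}) follows.

Conversely, assume (\ref{SR}) and let $U=-\log R(y)$. Then $U\to\infty$ and $U=O(y)$. On $[-\log U,U]$ the bound (\ref{SRglobal}) tends to $0$ uniformly when $\epsilon<1$, and so
\[
|\zeta(u)|\le Ce^{|u|/2+\rho u^-}R(y)=o(1)
\]
there. The function $e^{|u|/2+\rho u^-}\sup_{|s-u|\le1}\lambda(s)$ is bounded, so (\ref{diff}) is $O(R(y))$ on this interval. Finally $\Lambda(-\log U)=R(y)$ and $1-\Lambda(U)\le R(y)$. Monotonicity of the two dfs extends the bound to all $x$.
\end{proof}

\section{Rates of convergence for R\'{e}nyi entropy}
\subsection{Upper bounds}
From now on $p=1-\beta$, and $k$ is the probability density
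\[
k(u)=\frac{\beta^\kappa}{\Gamma(\kappa)}\exp(-\kappa u-\beta e^{-u}),\qquad u\in\Real .
\]
This function and its derivatives are $O(e^{-\kappa u})$ at $+\infty$ and decay faster than every exponential at $-\infty$. We write
\[
(W\star\phi)(y)=\int_\Real W(u)\phi(y+u)du,\qquad \widehat W(z)=\int_\Real W(u)e^{-zu}du .
\]
Let $S=p^{-1}\log(k\star e^{p\ell})$ if $p\ne0$, and $S=k\star\ell$ if $p=0$. The integrals converge by (\ref{growth}). For every real $c$,
\begin{equation}\label{S}
Q_p(S(y)-c)=\int_\Real k(u)\,Q_p(\ell(y+u)-c)\,du .
\end{equation}
For $\beta=1$ the next lemma is a form of Proposition 2.3 of Johnson (2020).

\begin{lem}\label{formula}
For any norming constants, $\Delta_n=S(\log n)-c_n+O(\theta^n)$.
\end{lem}
\begin{proof}
Let $y=\log n$, $x_0=v(y_0)$ and $x_n=(x_0-b_n)/a_n$. On $(-\infty,x_0]$ the density of $M_n$ equals that of $M_{n_0}$ times $(n/n_0)F^{n-n_0}$, and this factor is uniformly $O(\theta^n)$. Also $\log a_n=O(\log n)$. By (B), the half-line $x\le x_n$ therefore contributes $O(\theta^n)$ to $\int g_n^\beta$, or to $\int g_n|\log g_n|$ when $\beta=1$.

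On $x>x_n$ substitute $x=(v(y+u)-b_n)/a_n$, with $u>y_0-y$. Then
\begin{equation}\label{gn}
g_n(x)\,dx=\lambda(u)\,du,\qquad g_n(x)=\lambda(u)e^{-\gamma u}e^{-(\ell(y+u)-c_n)} .
\end{equation}
For $g$ the same formulas hold with $x=Q_\gamma(u)$, $u\in\Real$, and without the last factor. As $\lambda(u)^\beta e^{p\gamma u}=\exp(-\kappa u-\beta e^{-u})$, we get for $\beta\ne1$
\[
\frac{\int g_n^\beta}{\int g^\beta}=\int_{y_0-y}^\infty k(u)e^{p(\ell(y+u)-c_n)}du+O(\theta^n).
\]
For $u<y_0-y$ we have $e^{-u}>ne^{-y_0}$, so extending the integral to $\Real$ adds $O(\theta^n)$. The extended integral is $e^{p(S(y)-c_n)}$, and it tends to $1$ by dominated convergence. Now take logarithms.

For $\beta=1$ we have $k=\lambda$. Integrate $-\log g_n$ from (\ref{gn}) against $\lambda(u)du$ and extend the integral in the same way.
\end{proof}

\begin{thm}\label{direct}
Suppose (A) and (B) hold, and let $a_n,b_n$ be any norming constants.
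\begin{itemize}
\item[(a)] If $\beta>1$ and $\gamma>-1$, there are $C<\infty$ and $\theta<1$ such that, for all large $n$,
\[
\abs{H_\beta(g_n)-H_\beta(g)}\le C(d_n+\theta^n).
\]
\item[(b)] For all $\beta$ and $\gamma$ and every rate $r$, $d_n=O(r(n))$ implies $\Delta_n=O(r(n))$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $\tilde g_n=g_n1_{(x_n,\infty)}$. By (\ref{gn}), on its support $\tilde g_n^{\beta-1}$ is the product of two functions of $u$. The first is $(\lambda(u)e^{-\gamma u})^{\beta-1}$. Its supremum and variation on $[j,j+1]$ decay exponentially in $|j|$, because $\gamma>-1$. The second has supremum and variation at most $C_\epsilon e^{\epsilon|j|}$ there, by Lemma \ref{reg}, (\ref{growth}) and (\ref{types}). Thus $\tilde g_n^{\beta-1}$ and $g^{\beta-1}$ vanish at $\pm\infty$ and have total variation bounded uniformly in $n$. By convexity,
\[
\beta\int g^{\beta-1}(\tilde g_n-g)\le\int\tilde g_n^\beta-\int g^\beta\le\beta\int\tilde g_n^{\beta-1}(\tilde g_n-g).
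\]
We have $|\int_{-\infty}^x(\tilde g_n-g)|\le d_n+F^n(x_0)$ for all $x$. Integration by parts shows that both outer terms are $O(d_n+\theta^n)$. The proof of Lemma \ref{formula} gives $\int(g_n^\beta-\tilde g_n^\beta)=O(\theta^n)$, and (a) follows.

(b) Let $y=\log n$ and $B_n(u)=\int_0^uQ_p(\ell(y+s)-c_n)ds$. We claim that
\begin{equation}\label{Bn}
|B_n(u)|\le C_\epsilon e^{\epsilon|u|+\rho u^-}r(n),\qquad u\in\Real .
\end{equation}
The bounds of Lemma \ref{local} hold for all $n\geq1$ once $d_n$ is replaced by $r(n)$ and $C$ is enlarged. Put $u_j=j\log2-y$ and $t_j=c_{2^j}-c_n$ for $j\ge0$. Passing from $n$ to $2^j$ through the intermediate powers of $2$ gives the first of the bounds
\[
|t_j|\le C_\epsilon e^{\epsilon|u_j|+\rho u_j^-}r(n),\qquad |t_j|\le C_\epsilon+\epsilon|u_j| .
\]
The second comes from (\ref{growth}) and (\ref{types}). Now
\[
Q_p(\ell-c_n)=Q_p(t_j)+e^{pt_j}Q_p(\ell-c_{2^j}),\qquad |Q_p(t_j)|\le|t_j|e^{|pt_j|}.
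\]
So the oscillation of $B_n$ on $[u_j,u_{j+1}]$ is at most
\[
Ce^{|pt_j|}\big(|t_j|+r(2^j)\big)\le C_\epsilon e^{\epsilon|u_j|+\rho u_j^-}r(n).
\]
Summation proves (\ref{Bn}) for $u\ge-y$. For $u<-y$ we have $|B_n(u)|\le C_\epsilon e^{\epsilon|u|}$ by (\ref{growth}), and $1\le C_\epsilon e^{(\rho+\epsilon)|u|}r(n)$ by (\ref{R}). This proves the claim.

By (\ref{S}) and (\ref{Bn}), $Q_p(S(y)-c_n)=-\int k'B_n=O(r(n))$. Lemma \ref{formula} completes the proof.
\end{proof}

\begin{rem}
The hypotheses of Saeb (2014a) include (A), (B) and the conditions under which Resnick (1987, Section 2.4) bounds $d_n$ by $O(h_n)$, up to an exponentially small term. Hence part (a) contains (\ref{saeb}). Here the remainder and the quantiles are formed with $-\log F$, as in Resnick's book. If they are formed with $1-F$, a term $O(1/n)$ has to be added to (\ref{saeb}). Indeed, for $F(x)=x/(1+x)$, $x>0$, the remainder $xf/(F(1-F))-1$ vanishes identically. Yet $a_n=n-1$ gives $\int g_n^2=n(n-1)/(4n^2-1)$, so that $\Delta_n\sim1/n$ for $\beta=2$.
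\end{rem}

\subsection{The converse}
In this subsection and the next, the norming constants are standard. Then $c_n=m(\log n)$, and Lemma \ref{formula} reads
\begin{equation}\label{DD}
\Delta_n=D(\log n)+O(\theta^n),\qquad D:=S-m .
\end{equation}
Define
\[
K=k+\tau k',\qquad J(s)=\int_s^\infty K(u)du-1_{\{s<0\}} .
\]
Since $\int K=1$, Fubini's theorem and integration by parts give
\begin{equation}\label{J}
(J\star m')(y)=\int K(u)\delta_y(u)du=\int k(u)\big(\delta_y(u)-\tau m'(y+u)\big)du .
\end{equation}
In the same way, for $\re z>-\kappa$,
\[
\widehat K(z)=(1+\tau z)\frac{\Gamma(\kappa+z)}{\beta^z\Gamma(\kappa)},\qquad \widehat J(z)=\frac{1-\widehat K(z)}{z}=\chi(z).
\]

\begin{lem}\label{linear}
Fix $0<\eta<\kappa$ and $\sigma>0$. Put $w(u)=\min(e^{-\eta u},e^{\sigma u})$ and $E=w\star(m')^2$. Then $D$, $S'$ and $S''$ are bounded, $S'(y)\to0$ as $y\to\infty$, and uniformly on $\Real$
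\[
D=J\star m'+O(E),\qquad S'=K\star m'+O(E).
\]
\end{lem}
\begin{proof}
Differentiate (\ref{S}) in $y$, placing the derivatives on $k$, and afterwards set $c=m(y)$. With $T(u)=Q_p(\ell(y+u)-m(y))$ we obtain, at the point $y$,
\[
Q_p(D)=\int kT,\qquad e^{pD}S'=-\int k'T,\qquad e^{pD}\big(S''+p(S')^2\big)=\int k''T .
\]
The definition of $S$ and (\ref{growth}) show that $D$ is bounded. The last two identities then show that $S'$ and $S''$ are bounded.

We have $\ell(y+u)-m(y)=\delta_y(u)+\log(1-\tau m'(y+u))$, and the logarithm is bounded. Taylor's formula and (\ref{growth}) give
\[
\abs{T(u)-\delta_y(u)+\tau m'(y+u)}\le C_\epsilon e^{\epsilon|u|}\big(\delta_y(u)^2+m'(y+u)^2\big).
\]
By the Cauchy--Schwarz inequality, $\delta_y(u)^2\le u\int_0^um'(y+s)^2ds$. For $\epsilon<\kappa-\eta$, Fubini's theorem now shows that the integral of the right side against $k+|k'|$ is $O(E(y))$. Using (\ref{J}) and one integration by parts, we get
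\[
Q_p(D)=J\star m'+O(E),\qquad e^{pD}S'=K\star m'+O(E).
\]
Since $|J|+|K|\le Cw$ and $E$ is bounded, both right sides are $O(E^{1/2})$. Hence $D$ and $S'$ are $O(E^{1/2})$, and the left sides differ from $D$ and $S'$ by $O(E)$. Finally $E(y)\to0$ by dominated convergence, so $S'(y)\to0$.
\end{proof}

\begin{lem}\label{between}
Let $y_n=\log n$. For large $n$ and $y_n\le y\le y_{n+1}$,
\[
|D(y)-D(y_n)|\le|D(y_{n+1})-D(y_n)|+|D(y_n)-D(y_{n-1})|+Cn^{-2}.
\]
\end{lem}
\begin{proof}
By Lemmas \ref{reg} and \ref{linear}, $D'=S'-m'$ is one-sided Lipschitz on $[y_0,\infty)$. So, for one choice of sign, $\phi(y)=\pm(D(y)-D(y_n))+C(y-y_n)^2$ is convex there. As $\phi(y_n)=0$ and $y_{n+1}-y_n\le y_n-y_{n-1}=O(1/n)$, we have $-|\phi(y_{n-1})|\le\phi(y)\le|\phi(y_{n+1})|$, and the claim follows.
\end{proof}

\begin{thm}\label{converse}
Suppose (A) and (B) hold, the norming constants are standard, and $r$ is a rate of index at most $\rho<\rho^*$. Then the following are equivalent.
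\begin{itemize}
\item[(i)] $H_\beta(g_n)-H_\beta(g)=O(r(n))$.
\item[(ii)] $\sup_x|F^n(a_nx+b_n)-G_\gamma(x)|=O(r(n))$.
\item[(iii)] Condition (\ref{SR}) holds.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma \ref{smith} and Theorem \ref{direct}, it remains to deduce (iii) from (i). Choose $0<\eta<\eta'<\kappa$ and $\rho<\sigma<\sigma'$ such that $\chi$ has no zero in the strip $-\eta'\le\re z\le\sigma'$. Use these $\eta,\sigma$ in Lemma \ref{linear}. By (\ref{R}), $w\star R\le CR$.

\emph{The quadratic term.} Since $\rho<2$, we have $n^{-2}=o(r(n))$. So (i), (\ref{DD}) and Lemma \ref{between} give $|D|\le CR$ near $\infty$, and hence on $\Real$ because $D$ is bounded. The function $D'$ is bounded and has uniformly bounded variation on unit intervals. Lemma \ref{interp} therefore gives $\int_y^{y+1}(D')^2\le CR(y)$ for all $y$. As $m'=S'-D'$,
\begin{equation}\label{E}
E\le2w\star(D')^2+2w\star(S')^2\le CR+2w\star(S')^2 .
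\end{equation}

\emph{The linear term.} In the chosen strip, $\widehat K/\chi=z\widehat K/(1-\widehat K)$ is analytic and decays exponentially as $|\im z|\to\infty$. By Theorem \ref{A_inv} it equals $\widehat W$, where $|W(u)|\le C\min(e^{-\eta'u},e^{\sigma'u})$. From $\widehat W\widehat J=\widehat K$ we get $K\star m'=W\star(J\star m')$. Also $|W|\star E\le CE$, because $w(s-u)\le w(s)\max(e^{\eta u},e^{-\sigma u})$. Lemma \ref{linear} now yields
\begin{equation}\label{inverse}
S'=W\star D+O(E).
\end{equation}

\emph{Absorption.} By (\ref{E}) and (\ref{inverse}), $|S'|\le CR+Cw\star(S')^2$. Since $S'$ is bounded and tends to $0$ at $+\infty$, we have $(S')^2\le\epsilon|S'|+C_\epsilon R$ on $\Real$. Thus
\[
|S'|\le C_\epsilon R+C\epsilon\,w\star|S'| .
\]
For $t>0$ the number $X_t=\sup_\Real|S'|/(R+t)$ is finite. The last inequality gives $X_t\le C_\epsilon+C\epsilon X_t$, with $C$ independent of $t$ and $\epsilon$, and $C_\epsilon$ independent of $t$. Choose $\epsilon$ with $C\epsilon\le1/2$ and let $t\downarrow0$. We obtain $|S'|\le CR$. Since $m=S-D$, this proves (\ref{SR}).
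\end{proof}

In particular, such a rate for a single order $\beta$ implies the same rate for every other order satisfying (B).

\begin{rem}
Replacing $-\log F$ by $1-F$ in (\ref{standard}) multiplies $a_n$ by $1+O(1/n)$ and changes $b_n$ by $O(a_n/n)$. This changes $\Delta_n$ by $O(1/n)$. It does the same to $d_n$ if $\gamma\ge-1$, since $(1+|x|)g(x)$ is then bounded. So (i) and (ii) remain equivalent for those constants when $\gamma\geq-1$ and $1/n=O(r(n))$.
\end{rem}

The next theorem identifies the leading term. Its hypothesis is a second order condition on the scale function $a$, and no such condition is placed on the density.

\begin{thm}\label{exact}
Suppose (A) and (B) hold and the norming constants are standard. Let $\mu\in\Real$, and let $r$ be a rate of index at most $\rho$ which is regularly varying with exponent $-\rho$. If
\begin{equation}\label{second}
\lim_{y\to\infty}\frac{\delta_y(u)}{R(y)}=\mu\,Q_{-\rho}(u)\quad\text{locally uniformly in }u,
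\end{equation}
then
\begin{equation}\label{lead}
\lim_{n\to\infty}\frac{H_\beta(g_n)-H_\beta(g)}{r(n)}=\mu\,\chi(\rho).
\end{equation}
If $\rho<\rho^*$, then conversely (\ref{lead}) implies (\ref{second}).
\end{thm}
\begin{proof}
Assume (\ref{second}), and take $\sigma>\rho$ in Lemma \ref{linear}. Lemma \ref{interp}, applied to $m'(y+u)-\mu R(y)e^{-\rho u}$, gives $\int_y^{y+1}(m')^2=o(R(y))$. By (\ref{R}) and dominated convergence, $E=o(R)$. Next, (\ref{J}), (\ref{SRglobal}) and dominated convergence give
\[
\frac{(J\star m')(y)}{R(y)}\to\mu\int K(u)Q_{-\rho}(u)du=\mu\chi(\rho).
\]
Lemma \ref{linear} and (\ref{DD}) now give (\ref{lead}).

Assume (\ref{lead}) and $\rho<\rho^*$, and use the notation of the previous proof. That proof gives $|D|+|S'|\le CR$, and Lemma \ref{between} gives $D/R\to\mu\chi(\rho)$. Lemma \ref{interp}, applied to $D'(y+u)+\rho\mu\chi(\rho)R(y)e^{-\rho u}$, shows that $\int_y^{y+1}(D')^2=o(R(y))$. Hence $E=o(R)$ by the first inequality in (\ref{E}). From (\ref{inverse}) we get $S'/R\to\mu\chi(\rho)\widehat W(\rho)=\mu\widehat K(\rho)$. Since $m=S-D$, it follows that, locally uniformly,
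\[
\frac{\delta_y(u)}{R(y)}\to\mu\big(\widehat K(\rho)+\rho\chi(\rho)\big)Q_{-\rho}(u)=\mu Q_{-\rho}(u).\qedhere
\]
\end{proof}

For example, let $F$ be the standard normal df. With $x=v(y)\sim\sqrt{2y}$ we have $v'=x^{-1}-x^{-3}+O(x^{-5})$ and $a=x^{-1}-2x^{-3}+O(x^{-5})$. Thus $m'(y)\sim-1/(2y)$, and $\Delta_n\log n\to(1+\psi(\beta)-\log\beta)/2$ for every $\beta>0$.

\subsection{The threshold}
\begin{thm}\label{sharp}
For every $\gamma\in\Real$ and $\beta>0$ with $\kappa>0$ there is a df satisfying (A) and (B) such that, with the standard constants,
\[
\Delta_n=O\big(n^{-\rho^*}(\log n)^{-2}\big),\qquad d_n\ne O\big(n^{-\rho^*}(\log n)^{-2}\big).
\]
If $\gamma\neq-1$, its density is eventually monotone.
\end{thm}
\begin{proof}
We first show that any smooth $m$ with $m',m''\to0$ can be realized on a half-line $[y_0,\infty)$. Put $a=e^{\gamma y+m}$. Let $v=a/\gamma$ if $\gamma\ne0$, and $v(y)=\int_{y_0}^y(a-a')$ if $\gamma=0$. Then $v'=a(1-\tau m')>0$ if $y_0$ is large. Define $F$ by $F(v(y))=\Lambda(y)$ for $y\ge y_0$, and spread the remaining mass uniformly over $[v(y_0)-1,v(y_0)]$.

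Relation (\ref{mda}) holds, so $F\in\D(G_\gamma)$, and the function $a$ of Section 2 is the given one. Since $\ell'\to0$, the logarithm of $f/(1-F)^\nu$ at $v(y)$ has $y$-derivative tending to $\nu-1-\gamma$. So (A) holds with any $\nu\ne1+\gamma$. Condition (B) follows from (\ref{gn}) and (\ref{growth}). By Lemma \ref{smith} and (\ref{DD}), it suffices to choose $m$ so that $D(\log n)=O(r(n))$ while (\ref{SR}) fails, where $r(t)=t^{-\rho^*}(1+\log t)^{-2}$. We use Lemma \ref{linear} with $\sigma=5$.

Suppose $\rho^*<2$. Take a zero $z$ of $\chi$ with $\re z=\rho^*$, and let $m'(y)=y^{-1}\re e^{-zy}$. Then $E(y)=O(y^{-2}e^{-2\rho^*y})$. For $y+s\ge1$ we have $|(y+s)^{-1}-y^{-1}|\le|s|(1+|s|)y^{-2}$. Together with the decay of $J$ at $-\infty$, this gives
\[
(J\star m')(y)=y^{-1}\re\big(\chi(z)e^{-zy}\big)+O(y^{-2}e^{-\rho^*y})=O(R(y)).
\]
Hence $D=O(R)$. On the other hand, let $y\to\infty$ with $y\im z\in2\pi\mathbb Z$. Then $ye^{\rho^*y}\delta_y(u)\to\re\int_0^ue^{-zs}ds$, which does not vanish identically on $[0,1]$. So (\ref{SR}) fails.

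Suppose $\rho^*=2$. Take $e^{y_0}$ to be an integer and
\begin{equation}\label{example}
m(y)=y^{-1}e^{-2y}\sin(2\pi e^y).
\end{equation}
Then $m'=O(y^{-1}e^{-y})$ and $m''=O(y^{-1})$, so $E=O(R)$. Integration by parts shows that $N(y)=\int_y^\infty m$ satisfies $|N(y)|\le Ce^{-3y}$ on $\Real$. At $y=\log n$ we have $m(y)=0$, and so by (\ref{J})
\[
(J\star m')(y)=(K\star m)(y)=(K'\star N)(y)=O(n^{-3}).
\]
Thus $D(\log n)=O(r(n))$. But the supremum in (\ref{SR}) has exact order $y^{-1}e^{-2y}$.
\end{proof}

\begin{rem}\label{gain}
Take $\gamma=0$ in (\ref{example}). The von Mises remainder used by Saeb (2014a) is $h(v(y))=v''(y)/v'(y)=m'-m''/(1-m')$. Its least nonincreasing majorant gives $h_n$ of exact order $1/\log n$. Lemma \ref{smith} and Theorem \ref{direct} give instead $\Delta_n=O(n^{-2}/\log n)$, for every $\beta>0$.
\end{rem}

We next compute the threshold in the Gumbel domain.

\begin{thm}\label{gumbel}
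If $\gamma=0$ and $\beta\ge1$, then $\rho^*=2$.
\end{thm}
\begin{proof}
Here
\[
\widehat K(z)=\frac{1+z}{1+z/\beta}\cdot\frac{\Gamma(\beta+1+z)}{\beta^z\Gamma(\beta+1)} .
\]
On $[0,\infty)$ the first factor is nondecreasing. The second has positive logarithmic derivative, since $\psi(\beta+1)>\log\beta$. So $\chi$ has no zero on $[0,\infty)$. By symmetry it remains to show that $\widehat K(z)\ne1$ for $z=x+i\omega$ with $0\le x\le2$ and $\omega>0$. Write
\[
\beta+3=4\xi^3,\qquad \omega_0=4\xi^2 .
\]
Then $\xi\ge1$, $\omega_0\le\beta+3$, $\omega_0^2\ge4(\beta+3)$ and $\omega_0^3=4(\beta+3)^2$.

\emph{The case $\omega\le\omega_0$.} An argument of $\widehat K(z)$ is
\[
\Theta=\int_1^\beta\frac{\omega\,db}{|b+z|^2}+\int_0^\omega\big(\re\psi(\beta+1+x+it)-\log\beta\big)dt .
\]
It is positive, because $\re\psi(\zeta)\ge\psi(\re\zeta)$. The first integral is at most $\min(\frac\pi2,\frac12\log\beta)$. In the second, $\zeta=\beta+1+x+it$ satisfies $t\le2\re\zeta$, so $\re(1/(2\zeta))\ge1/(10\re\zeta)$. Theorem \ref{A_gamma} then gives
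\[
\re\psi(\zeta)\le\log|\zeta|\le\log(\beta+3)+\frac{t^2}{2(\beta+3)^2}.
\]
The second integral is therefore at most $L(\beta)+2/3$, where $L(\beta)=\omega_0\log(1+3/\beta)$. Using $\log(1+3/\beta)\le3/\beta$, we find $L'(\beta)\le-1/(\xi\beta)$. Since $\xi\le2$ for $\beta\le29$, it follows that $L(\beta)\le L(1)-\frac12\log\min(\beta,29)$. As $\frac12\log29>\frac\pi2$,
\[
0<\Theta\le L(1)+\tfrac23=4\log4+\tfrac23<2\pi .
\]

\emph{The case $\omega\ge\omega_0$.} Now $|\beta+z|\ge\beta+2$, and Theorem \ref{A_gamma} gives
\[
\frac{\partial}{\partial x}\log|\widehat K(z)|\ge\re\psi(\beta+z)-\log\beta\ge\log(1+2/\beta)-1/\beta\ge0 .
\]
It is thus enough to prove that
\[
|\widehat K(2+i\omega)|^2=\frac{(1+1/\beta)^2(9+\omega^2)}{\prod_{j\ge0}\big(1+\omega^2/(\beta+2+j)^2\big)}<1 .
\]
The denominator minus the numerator is a convex function of $\omega^2$ and is negative at $0$. So we need only check $\omega=\omega_0$. There the factor with $j=0$ is at least $(\beta+4)^2/(\beta+2)^2$, which is at least $\frac{25}{36}(1+1/\beta)^2$. The function $t\mapsto\log(1+\omega_0^2/t^2)$ is convex. By the trapezoidal rule and $\log(1+s)\ge s-s^2/2$, the logarithm of the remaining product is at least
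\[
\tfrac12\log(1+\xi^{-2})+\int_{\beta+3}^\infty\log(1+\omega_0^2/t^2)dt\ge\tfrac12\log(1+\xi^{-2})+4\xi-\frac{2}{3\xi}.
\]
Therefore
\[
|\widehat K(2+i\omega_0)|^2\le\tfrac{36}{25}(9+16\xi^4)(1+\xi^{-2})^{-1/2}e^{-4\xi+2/(3\xi)} .
\]
For $\xi\ge1$ the logarithmic derivative of the right side is at most $\frac4\xi+\frac1{2\xi^2}-4-\frac2{3\xi^2}<0$. Its value at $\xi=1$ is $18\sqrt2\,e^{-10/3}<0.91$.
\end{proof}

For other parameters the threshold can be smaller. If $\gamma=\beta=2$, then $\chi(1)=0$ and $\rho^*\le1$. If $\log\beta-\psi(\kappa)=\tau$, then $\rho^*=0$ and Theorem \ref{converse} is empty. The next result shows that a zero threshold is exceptional in the Fr\'{e}chet and Weibull domains.

\begin{thm}\label{generic}
Fix $\beta>0$. Then $\rho^*>0$ for all but countably many $\gamma$ with $\kappa>0$.
\end{thm}
\begin{proof}
We must exclude zeros of $\chi$ on the imaginary axis. The admissible $\gamma\ne0$ form two intervals with endpoint $0$. On each, $\chi(0)=\log\beta-\psi(\kappa)+1/\gamma$ is analytic in $\gamma$ and unbounded, so it has at most countably many zeros.

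For $\omega>0$, the equation $|\widehat K(i\omega)|=1$ reads
\[
\gamma^{-2}=\omega^{-2}\Big(\prod_{j\ge0}\big(1+\omega^2/(\kappa+j)^2\big)-1\Big).
\]
The right side is a power series in $\omega^2$ with positive coefficients. So a solution exists exactly when $\sum_j(\gamma/(\kappa+j))^2<1$, and it is then unique and analytic in $\gamma$. Call it $\omega(\gamma)$. Each $\gamma/(\kappa+j)$ is increasing in $\gamma$, so this condition again defines two intervals with endpoint $0$. As $\gamma\to0$ we have $\omega(\gamma)\to\infty$, and by Stirling's formula a continuous argument of $\widehat K(i\omega(\gamma))$ tends to $\infty$. On each interval this argument is thus analytic and nonconstant. It lies in $2\pi\mathbb Z$ for only countably many $\gamma$.
\end{proof}

\subsection{Shannon entropy at rate $1/n$}
Johnson (2020) normalizes by the reciprocal hazard rate instead of (\ref{standard}). The same method gives a necessary and sufficient condition in his setting.

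\begin{thm}\label{johnson}
Let $\gamma=0$ and $\beta=1$, and assume (B). Suppose $q=(1-F)/f$ is differentiable near $x^*$ and $q'\to0$ at $x^*$. Put $Z(s)=\log q(F^{-1}(1-s))$, $b_n=F^{-1}(1-1/n)$ and $a_n=q(b_n)$. Then $\Delta_n=O(1/n)$ if and only if there are affine functions $A_s$ such that
\begin{equation}\label{affine}
\sup_{s\le t\le2s}|Z(t)-A_s(t)|=O(s),\qquad s\downarrow0 .
\end{equation}
\end{thm}
\begin{proof}
We have $sZ'(s)=-q'(F^{-1}(1-s))\to0$ and $\ell=Z(1-\Lambda)+\log(\lambda/(1-\Lambda))$. Hence $\ell'\to0$ and $\ell(y)=Z(e^{-y})+O(e^{-y})$. In particular $F\in\D(\Lambda)$ with the stated constants. Condition (A) holds because $f'/f=-(1+q')/q$ is eventually negative.

Here $k=\lambda$ and $c_n=Z(1/n)$. By Lemma \ref{formula}, $\Delta_n=D_0(\log n)+O(1/n)$, where $D_0=S-\ell=\lambda\star\ell-\ell$. This function is bounded, and Lipschitz near $\infty$. So $\Delta_n=O(1/n)$ if and only if
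\begin{equation}\label{D0}
|D_0(y)|\le Ce^{-y},\qquad y\in\Real .
\end{equation}

Assume (\ref{D0}). In the strip $0\le\re z\le1$, the transform $\widehat\lambda(z)=\Gamma(1+z)$ has modulus less than $1$ except at $z=0$ and $z=1$. These points are simple zeros of $\widehat\lambda-1$. Theorem \ref{A_inv}, applied in a slightly wider strip, gives $W$ with $\widehat W=z(z-1)\widehat\lambda/(\widehat\lambda-1)$. Then
\[
S''+S'=(\lambda''-\lambda')\star\ell=W\star D_0=O(e^{-y}).
\]
So $t\mapsto S(-\log t)$ has second derivative $O(1/t)$. It differs from $Z(t)$ by $O(t)$, and Taylor's formula gives (\ref{affine}).

Assume the bound (\ref{affine}) for $s\le s_0$. If $s\le s'\le\min(3s/2,s_0)$, comparison on $[3s/2,2s]$ gives $|A_s(t)-A_{s'}(t)|\le C(s+t)$ for all $t>0$. Chaining these bounds yields $|Z(t)-A_s(t)|\le C(s+t^2/s)$ for $s,t\le s_0$. With $s=e^{-y}$ we obtain
\[
|\ell(y+u)-A_s(se^{-u})|\le Cs(1+e^{-2u})
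\]
whenever $se^{-u}\le s_0$. The same bound holds for the remaining $u$, since $\ell(y+u)$ is then bounded and the coefficients of $A_s$ are $O(1/s)$. Integrate against $\lambda$ and use $\int\lambda(u)e^{-u}du=1$. This gives $S(y)=A_s(s)+O(s)=\ell(y)+O(s)$, which is (\ref{D0}).
\end{proof}

\appendix
\section{}\label{app}
\begin{thm}\label{A_mda}(de Haan and Ferreira (2006), Sections 1.1 and 1.2; Resnick (1987), Chapters 0 and 1)
Let $F$ be continuous and $U(t)=\inf\{x:F(x)\ge1-1/t\}$. Then $F\in\D(G_\gamma)$ if and only if, for some positive function $A$,
\[
\frac{U(tx)-U(t)}{A(t)}\to Q_\gamma(\log x),\qquad t\to\infty,
\]
locally uniformly in $x>0$. In that case $A$ is regularly varying, and $A(n),U(n)$ are norming constants. One may take $A(t)$ to be $\gamma U(t)$, $t\int_{U(t)}^{x^*}(1-F)$ or $-\gamma(x^*-U(t))$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$, and this quantity is finite. Sequences $a_n,b_n$ are norming constants exactly when $a_n\sim A(n)$ and $b_n-U(n)=o(A(n))$.
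\end{thm}

\begin{thm}\label{A_gamma}(Olver et al.\ (2010), Sections 5.7--5.11)
Let $\zeta=x+i\omega$ with $x>0$. Then $\re\psi(\zeta)\ge\psi(x)$ and
\[
\frac{\Gamma(x)^2}{|\Gamma(\zeta)|^2}=\prod_{j\ge0}\Big(1+\frac{\omega^2}{(x+j)^2}\Big),\qquad
\abs{\psi(\zeta)-\log\zeta+\frac1{2\zeta}}\le\frac1{12x^2}.
\]
The inequality follows from Binet's integral for $\psi$, whose kernel $\frac12-\frac1t+\frac1{e^t-1}$ lies between $0$ and $t/12$. As $\omega\to\infty$, locally uniformly in $x$, Stirling's formula gives $|\Gamma(\zeta)|\sim\sqrt{2\pi}\,\omega^{x-1/2}e^{-\pi\omega/2}$ and $\im\log\Gamma(\zeta)\sim\omega\log\omega$.
\end{thm}

\begin{thm}\label{A_inv}(Fourier inversion in a strip; Titchmarsh (1948), Chapter I)
Let $\Omega$ be analytic in a neighbourhood of the strip $\sigma_1\le\re z\le\sigma_2$, with $|\Omega(z)|\le C(1+|z|)^{-2}$ in the strip. Then $W(u)=(2\pi i)^{-1}\int_{\re z=x}\Omega(z)e^{zu}dz$ does not depend on $x\in[\sigma_1,\sigma_2]$. It satisfies $|W(u)|\le C\min(e^{\sigma_1u},e^{\sigma_2u})$, and $\widehat W=\Omega$ in the open strip.
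\end{thm}

\begin{thebibliography}{99}
\bibitem{ABBN} Artstein, S., Ball, K.M., Barthe, F. and Naor, A. (2004), On the rate of convergence in the entropic central limit theorem, Probab. Theory Related Fields 129, 381--390.
\bibitem{Ba} Barron, A.R. (1986), Entropy and the central limit theorem, Ann. Probab. 14, 336--342.
\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), Regular Variation, Cambridge University Press.
\bibitem{BM} Bobkov, S.G. and Marsiglietti, A. (2018), Asymptotic behavior of R\'{e}nyi entropy in the central limit theorem, arXiv:1802.10212.
\bibitem{CD} Cui, H. and Ding, Y. (2010), The convergence of the R\'{e}nyi entropy of the normalized sums of IID random variables, Statist. Probab. Lett. 80, 1167--1173.
\bibitem{HF} de Haan, L. and Ferreira, A. (2006), Extreme Value Theory: An Introduction, Springer.
\bibitem{HR82} de Haan, L. and Resnick, S.I. (1982), Local limit theorems for sample extremes, Ann. Probab. 10, 396--413.
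\bibitem{HR96} de Haan, L. and Resnick, S.I. (1996), Second-order regular variation and rates of convergence in extreme-value theory, Ann. Probab. 24, 97--124.
\bibitem{DS} Drasin, D. and Shea, D.F. (1976), Convolution inequalities, regular variation and exceptional sets, J. Analyse Math. 29, 232--293.
\bibitem{FM} Falk, M. and Marohn, F. (1993), Von Mises conditions revisited, Ann. Probab. 21, 1310--1328.
\bibitem{Jo} Johnson, O. (2020), Information-theoretic convergence of extreme values to the Gumbel distribution, arXiv:2007.03569, version of July 2020.
\bibitem{JB} Johnson, O. and Barron, A. (2004), Fisher information inequalities and the central limit theorem, Probab. Theory Related Fields 129, 391--409.
\bibitem{Li} Linnik, Yu.V. (1959), An information-theoretic proof of the central limit theorem with Lindeberg conditions, Theory Probab. Appl. 4, 288--299.
\bibitem{NIST} Olver, F.W.J., Lozier, D.W., Boisvert, R.F. and Clark, C.W., eds. (2010), NIST Handbook of Mathematical Functions, Cambridge University Press.
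\bibitem{Om} Omey, E. (1988), Rates of convergence for densities in extreme value theory, Ann. Probab. 16, 479--486.
\bibitem{RS} Ravi, S. and Saeb, A. (2014), On convergence of entropy of distribution functions in the max domain of attraction of max stable laws, arXiv:1402.0277.
\bibitem{Ren} R\'{e}nyi, A. (1961), On measures of entropy and information, Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1, 547--561.
\bibitem{Res} Resnick, S.I. (1987), Extreme Values, Regular Variation, and Point Processes, Springer.
\bibitem{Sa} Saeb, A. (2014a), Rates of convergence for R\'{e}nyi entropy in extreme value theory, arXiv:1402.4316.
\bibitem{Sb} Saeb, A. (2014b), On R\'{e}nyi entropy convergence of the max domain of attraction, arXiv:1402.0947.
\bibitem{Sm} Smith, R.L. (1982), Uniform rates of convergence in extreme-value theory, Adv. Appl. Probab. 14, 600--622.
\bibitem{Ti} Titchmarsh, E.C. (1948), Introduction to the Theory of Fourier Integrals, 2nd ed., Oxford University Press.
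\end{thebibliography}

\end{document}
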